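# Lower bounds for move evaluation in routes with multiple time windows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple time windows; Route duration constraints; Local search; Move evaluation; Fine-grained complexity

## Abstract

With one time window per customer, the minimum durations of all relocate and swap neighbors of a route with $n$ customers can be computed in $O(n^2)$ time. We study the cost of a second window. Under the combinatorial clique hypothesis, which concerns algorithms that avoid fast matrix multiplication, such algorithms need $n^{5/2-o(1)}$ time to evaluate all relocations. They need $n^{7/3-o(1)}$ time just to decide whether some swap respects the windows and a duration limit. We complement the second bound by listing all feasible swaps in $\tilde O(n^{5/2})$ time, where earlier techniques take cubic time. Finally, under the orthogonal vectors hypothesis, no data structure with polynomial preprocessing can test and perform relocations in $O(n^{1-\varepsilon})$ amortized time. In that setting, checking each route from scratch is essentially optimal.

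## 1. Introduction

This paper concerns the scheduling subproblem that arises when local search is applied to routes with multiple time windows. Tricoire, Romauch, Doerner and Hartl [15] met this subproblem when planning the trips of sales representatives. Their customers offer up to two windows per day, and the working day has a free starting time and a limited length. A route is therefore feasible only if its minimum duration is small enough. Their Theorem A.1 computes this duration in $O(n^2)$ time for $n$ customers with two windows each. They remark that the single-window method of Savelsbergh [14] appears not to carry over.

For one route, later techniques bring the cost down to $\tilde O(n)$, where $\tilde O$ hides polylogarithmic factors. However, Savelsbergh's method also evaluates each *neighbor* of a route in constant time, and this is what makes it valuable in local search. We ask how much of that property survives with two windows.

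We consider two moves within a route. A *relocation* moves one customer to another position; all relocations belong to the 3-opt\* neighborhood of [15]. A *swap* exchanges two customers. There are three main results.

- **Complete neighborhoods.** Under the combinatorial clique hypothesis, combinatorial algorithms need $n^{5/2-o(1)}$ time to compute the durations of all relocations, or to find a relocation that improves routing cost plus duration (Theorem 3.3). They need $n^{7/3-o(1)}$ time to find a feasible swap (Theorem 3.5).
- **A subcubic algorithm.** All feasible swaps can be listed in $\tilde O(n^{5/2})$ time (Theorem 4.1). Under the same hypothesis, the best exponent of a combinatorial algorithm for swaps thus lies between $7/3$ and $5/2$.
- **Changing routes.** Under the orthogonal vectors hypothesis, testing and performing relocations takes $n^{1-o(1)}$ amortized time after any polynomial preprocessing (Theorem 3.6). This bound applies to all algorithms, and its exponent is tight.

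Table 1 compares these bounds with what was available.

**Table 1.** Cost of move evaluation. Lower bounds omit factors $n^{o(1)}$.

| Task | One window | Two windows, earlier techniques | New upper bound | New conditional lower bound |
|---|---|---|---|---|
| Durations of all relocations | $O(n^2)$ | $\tilde O(n^3)$ | – | $n^{5/2}$ (combinatorial) |
| All feasible swaps | $O(n^2)$ | $\tilde O(n^3)$ | $\tilde O(n^{5/2})$ | $n^{7/3}$ (combinatorial) |
| Test or perform a relocation | $O(\log n)$ | $\tilde O(n)$ | – | $n$ |

The single-window bounds rest on summarizing a segment by a constant number of values; see the survey of Vidal et al. [16]. Duration minimization with multiple windows was studied further by Belhaiza et al. [4]. The closest work is that of Larsen and Pacino [12] and Hoogeboom et al. [10], who evaluate moves from forward and backward lists of nondominated schedules. These lists can have linear length. Visser and Spliet [17] and Blauth et al. [7] compose arrival time functions along a balanced tree. Applied to multiple windows, their technique gives the $\tilde O(n)$ bound for one route. We know of no earlier superquadratic lower bound for the two neighborhoods with two windows, and of no subcubic algorithm for swaps.

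Several of our tools are standard. Passing from cliques to intersections of several sets is common in fine-grained complexity [8,11]. Shifts of integer sets are used to express set intersection in [6], and the treatment of polynomial preprocessing follows [2]. The main new ingredient of the lower bounds is a route in which the *position* of a cut selects one set while the *change in travel time* at that cut selects another. A single relocation then intersects four sets.

Section 2 fixes the notation and the hypotheses. Section 3 proves the lower bounds. Section 4 describes the algorithm for swaps, whose analysis is given in Appendix A.

## 2. Model formulation

A route visits nodes $0,1,\dots,n+1$, where $0$ and $n+1$ are depots with one window each. Travel times are denoted by $d(h,h')$ and service times by $s_h$. The admissible departure times of customer $h$ form a set $T_h$, which is a union of at most two disjoint closed intervals. All data are integers of size polynomial in $n$, and we use the word RAM model.

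A *schedule* assigns times $\alpha_h\in T_h$ such that $\alpha_{h'}\ge\alpha_h+d(h,h')+s_{h'}$ whenever $h'$ follows $h$. The minimum duration $\delta$ is the least value of $\alpha_{n+1}-\alpha_0$. It is an integer, or $\infty$ if no schedule exists. The route is *feasible* if $\delta\le\aleph$, where $\aleph$ is the duration limit.

We measure time relative to the current route. Define

$$P_h=\sum_{g<h}\bigl(d(g,g+1)+s_{g+1}\bigr),\qquad P=P_{n+1},\qquad u_h=\alpha_h-P_h,\qquad W_h=T_h-P_h .$$

We call $u_h$ the *delay* of $h$. The offsets $P_h$ are kept when a move is made. If $h'$ follows $h$ in the new route, the precedence constraint becomes

$$u_{h'}\ge u_h+\ell(h,h'),\qquad \ell(h,h')=P_h+d(h,h')+s_{h'}-P_{h'}. \tag{1}$$

On arcs of the current route, $\ell=0$. The duration of a schedule is always $P+u_{n+1}-u_0$. A *passage* of the segment $[a,b]$ is a sequence $u_a\le\dots\le u_b$ with $u_h\in W_h$.

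We use the following two hypotheses.

**Hypothesis 1** (combinatorial clique; see [1,11]). For fixed $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in an $N$-vertex graph in $O(N^{k-\varepsilon})$ time.

**Hypothesis 2** (orthogonal vectors). For no $\varepsilon>0$ can one decide in $N^{2-\varepsilon}\Delta^{O(1)}$ time whether two sets of $N$ vectors in $\{0,1\}^\Delta$ contain an orthogonal pair, one vector from each set.

"Combinatorial" is the customary informal term for algorithms that avoid fast matrix multiplication and related algebraic methods. It covers all the routing algorithms cited above. Because it has no formal definition, we also state each clique reduction as an unconditional implication between running times.

Several other hypotheses of this kind were refuted in 2026 [3,9]. To our knowledge these two remain open. By the reduction of Williams [18], Hypothesis 2 follows if CNF formulas with $v$ variables and unrestricted clause width cannot be decided in time $(2-\varepsilon)^v$ times a polynomial in their length. The status of that assumption is discussed in [13].

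## 3. Lower bounds for move evaluation

Every instance in this section has zero service times and symmetric travel times that satisfy the triangle inequality. Its initial route has a schedule without waiting.

### 3.1. Filters and slots

We describe a route as a sequence of *filters* and *slots*, beginning and ending with a filter. Fix a positive integer $H$.

A filter is a set

$$S=[l_1,r_1]\cup\dots\cup[l_k,r_k]\subseteq[0,H],$$

where the intervals are disjoint, listed in increasing order, and may be single points. It is realized by $k$ consecutive customers. The first has delay set $[l_1,r_k]$. For $g\ge2$, the $g$th has delay set $[l_1,r_{g-1}]\cup[l_g,r_k]$. The actual windows are obtained by adding the offsets $P_h$.

A slot is a *source* or a *target*. Customers in slots, like the depots, have the single window $[0,P+H]$. Put $D=5H$. Every travel time between distinct nodes that is not specified below equals $2D$. The parameters $x$ and $y$ will be integers in $[0,H]$.

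*Instances for relocations.* A source consists of three consecutive customers $i^-,i,i^+$. A target $j$ consists of two consecutive customers $j^-,j^+$. For every source and target, set

$$d(i^-,i)=d(i,i^+)=d(i,j^+)=D,\qquad d(i^-,i^+)=2D-x_i,\qquad d(j^-,i)=D+y_{ij}.$$

Relocating $i$ between $j^-$ and $j^+$ shortens the trip through the source by $x_i$. It lengthens the trip through the target by $y_{ij}$.

*Instances for swaps.* Targets are now triples $j^-,j,j^+$ as well, and all arcs of the route have length $D'=D+H$. Some source–target pairs are *marked*. For each marked pair, set

$$d(i^-,j)=D'-x_{ij},\qquad d(j^-,i)=D'+y_{ij},\qquad d(j,i^+)=d(i,j^+)=D'.$$

Swapping $i$ and $j$ shortens the source by $x_{ij}$ and lengthens the target by $y_{ij}$.

In both cases all travel times lie in $[D,2D]$, so the triangle inequality holds.

**Lemma 3.1.** *Let $S_1,\dots,S_k$ be the filters in route order. Suppose that moves between slots have changed the travel time from $S_q$ to $S_{q+1}$ by $\xi_q$. Then*

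$$\delta=P+\min\{z_k-z_1:\ z_q\in S_q\ \ (q\le k),\quad z_{q+1}\ge z_q+\xi_q\ \ (q<k)\}.$$

**Proof.** Take a schedule, and let $u\le u'$ be the delays of the first and last customers of a filter $S_q$. If $[u,u']$ missed $S_q$, it would lie in one component of the complement of $S_q$. One customer of the filter excludes that whole component, although its delay lies in $[u,u']$. Hence we can choose $z_q\in S_q\cap[u,u']$. These values satisfy the constraints, and $z_k-z_1\le u_{n+1}-u_0$.

Conversely, given the values $z_q$, assign delay $z_q$ to every customer of $S_q$. Set $u_0=z_1$ and $u_{n+1}=z_k$, and serve the slot customers on arrival. This is a schedule of duration $P+z_k-z_1$. □

### 3.2. A route that intersects four sets

Write $[U]=\{1,\dots,U\}$. For $r=1,\dots,4$, let $X^r_1,\dots,X^r_{N_r}$ be subsets of $[U]$. Put

$$M=5\max_r N_r,\qquad Q=(U+1)M,\qquad H=2Q,\qquad Z=[Q+M,\,2Q].$$

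With $\mathbf 1[\cdot]$ denoting an indicator, define the filters

$$\begin{aligned}
A&=\{Q+pM+v:\ v\in[N_1],\ p\in X^1_v\}\cup\{2Q\},\\
F_v&=\{pM-v-\mathbf 1[p\notin X^2_v]:\ p\in[U]\}\cup Z &&(v\in[N_2]),\\
G_v&=\{pM+v+\mathbf 1[p\notin X^3_v]:\ p\in[U]\}\cup Z &&(v\in[N_3]),\\
C&=\{Q+pM+v:\ v\in[N_4],\ p\in X^4_v\}\cup\{2Q\}.
\end{aligned}$$

Arrange them in the order

$$A,\ F_{N_2},\dots,F_1,\ G_1,\dots,G_{N_3},\ C.$$

Sources will be placed just before the filters $F_v$, and targets just after the filters $G_v$. The number of filter customers is

$$O\Bigl(U(N_2+N_3)+\sum_v|X^1_v|+\sum_v|X^4_v|\Bigr). \tag{2}$$

Every filter contains $2Q$, so the initial route has $\delta=P$.

A move will push the part of the route between its two cuts below $Z$. There each element $p$ has its own sequence of points near $pM$. Only the first and last points of this sequence affect the duration, and they record membership in the two sets located at the cuts.

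**Lemma 3.2.** *Let $v_r\in[N_r]$ for $r=1,\dots,4$. Suppose that a move shortens the route just before $F_{v_2}$ by $x$ and lengthens it just after $G_{v_3}$ by $y$, where*

$$x=Q+v_1+v_2,\qquad y=Q+v_4-v_3. \tag{3}$$

*Then $\delta\ge P+v_4-v_1$. Equality holds if and only if $X^1_{v_1}\cap X^2_{v_2}\cap X^3_{v_3}\cap X^4_{v_4}\ne\emptyset$.*

**Proof.** Consider values satisfying the constraints of Lemma 3.1. Let $z_A,z_F,z_G,z_C$ be those at $A,F_{v_2},G_{v_3},C$. Then

$$z_A-x\le z_F\le z_G\le z_C-y .$$

Since $z_C-y\le Q+v_3-v_4<Q+M$, neither $z_F$ nor $z_G$ lies in $Z$. Thus

$$z_F=pM-v_2-\eta,\qquad z_G=p'M+v_3+\eta',$$

where $\eta=\mathbf 1[p\notin X^2_{v_2}]$ and $\eta'=\mathbf 1[p'\notin X^3_{v_3}]$. As $M>v_2+v_3+2$, the inequality $z_F\le z_G$ forces $p\le p'$. Therefore

$$z_C-z_A\ \ge\ (z_G-z_F)+y-x\ \ge\ v_2+v_3+y-x\ =\ v_4-v_1 .$$

Equality requires $p=p'$ and $\eta=\eta'=0$. It also requires $z_A=z_F+x=Q+pM+v_1$ and $z_C=z_G+y=Q+pM+v_4$. By the definitions of $A$ and $C$, the element $p$ then lies in all four sets.

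Conversely, let $p$ lie in all four sets. Use the value $Q+pM+v_1$ at every filter before $F_{v_2}$, and $Q+pM+v_4$ at every filter after $G_{v_3}$. Both values belong to $Z$. At $F_{v_2},\dots,F_1,G_1,\dots,G_{v_3}$, use the point associated with $p$. These points are nondecreasing, because successive indices differ by one and an indicator is at most one. The two modified constraints hold with equality. □

For a small example, take $U=2$ and one set per family: $X^1_1=X^4_1=\{1,2\}$, $X^2_1=\{1\}$ and $X^3_1=\{2\}$.

1. The filters are $A=C=\{21,26,30\}$, $F_1=\{4,8\}\cup[20,30]$ and $G_1=\{7,11\}\cup[20,30]$. The move has $x=17$ and $y=15$.
2. The best sequence of values is $21,4,7,26$, so $\delta=P+5$.
3. If element 1 is added to $X^3_1$, the point 7 becomes 6. The sequence $21,4,6,21$ then gives $\delta=P$.

### 3.3. Relocations

**Theorem 3.3.** *Let $\gamma\ge2$. Suppose that one of the following tasks can be solved in $O(n^\gamma)$ time for routes with at most two windows per customer:*

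*(i) compute the minimum duration of every route obtained by one relocation;*

*(ii) given nonnegative arc costs, decide whether some relocation decreases the total arc cost plus the minimum duration.*

*Then 5-cliques can be detected in $O(N^{2\gamma})$ time, by a combinatorial reduction. Under Hypothesis 1, neither task has a combinatorial $O(n^{5/2-\varepsilon})$ algorithm for any $\varepsilon>0$.*

**Proof.** Given a graph on $[N]$, take $U=N_1=\dots=N_4=N$, and let each $X^r_v$ be the neighborhood of $v$. For each pair $(v_1,v_2)$, place a source before $F_{v_2}$. For each pair $(v_3,v_4)$, place a target after $G_{v_3}$. Choose $x$ and $y$ by (3). By (2), the route has $n=O(N^2)$ customers, and the instance is built in $O(N^4)$ time.

The graph has a 5-clique exactly when some 4-clique $(v_1,\dots,v_4)$ has a common neighbor. By Lemma 3.2, a common neighbor exists exactly when the corresponding relocation gives $\delta=P+v_4-v_1$. Scanning the output of (i) therefore decides the question.

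For (ii), put $K=N+1$ and assign costs to directed arcs as follows.

- The arcs of the route, and all arcs $(i^-,i^+)$ and $(i,j^+)$, cost $K$.
- The arc $(j^-,i)$ costs $K+v_1-v_4-1$ if the indices of $i$ and $j$ form a 4-clique.
- Every other arc costs $P+3K$.

A relocation replaces three arcs of cost $K$ and reduces the duration by at most $P$. An improving relocation therefore uses no arc of the last kind. The arc that bypasses the moved customer must then be some $(i^-,i^+)$. The new arc into $i$ must be some $(j^-,i)$ belonging to a 4-clique. Such a move changes the objective by $\delta-(P+v_4-v_1)-1$, which is negative exactly when the 4-clique has a common neighbor. □

Cliques can be detected much faster with matrix multiplication, so Theorem 3.3 says little about algebraic algorithms. The next statement gives a barrier for those as well. In the *zero-weight 5-clique* problem, edges have polynomially bounded integer weights, and we seek a 5-clique of total weight zero.

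**Proposition 3.4.** *If task (i) can be solved in $O(n^\gamma)$ time, with $\gamma\ge2$, then zero-weight 5-clique can be solved with high probability in $\tilde O(N^{2\gamma+3/4})$ time.*

**Proof.** Split the vertices into $O(N^{3/4})$ groups of size at most $t=\lceil N^{1/4}\rceil$, and fix a group $\Gamma$. Choose a prime $\pi$ uniformly among the first $\lceil ct\log N\rceil$ primes, where $c$ is a large constant. Take $\Gamma\times\mathbb Z_\pi^3$ as the universe, so that $U=\tilde O(N)$.

Write $w$ for the edge weights. For $r\le3$, let $X^r_v$ contain the tuples $(p,\rho_1,\rho_2,\rho_3)$ such that $p$ is adjacent to $v$ and $\rho_r\equiv w(p,v)\pmod\pi$. Index the fourth family by the pairs $(v,\rho)\in[N]\times\mathbb Z_\pi$, numbered from $1$ to $N\pi$. The set with index $(v,\rho)$ contains the tuples such that $p$ is adjacent to $v$ and

$$\rho_1+\rho_2+\rho_3+w(p,v)+\rho\equiv0\pmod\pi .$$

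Each family has total size at most $NU$. With the same slots as before, (2) gives $n=\tilde O(N^2)$.

The value $y_{ij}$ may depend on both slots. For a 4-clique $(v_1,\dots,v_4)$ of weight $\rho$ modulo $\pi$, we let it select the fourth index $(v_4,\rho)$. The other values $y_{ij}$ are arbitrary. By Lemma 3.2, we learn for every 4-clique whether a vertex of $\Gamma$ extends it to a 5-clique whose weight is divisible by $\pi$.

An extension of weight zero always passes this test. If there is none, the weights of the at most $t$ extensions have $O(t\log N)$ prime divisors in total. The test then passes with probability at most $1/2$. Repeat with $O(\log N)$ independent primes, and accept if some 4-clique and group pass every test. A union bound gives correctness with high probability. □

An $\tilde O(n^2)$ algorithm for task (i) would thus solve zero-weight 5-clique in $\tilde O(N^{4.75})$ time. Exhaustive search for weighted cliques has recently been beaten [3], but we know of no saving close to this one.

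### 3.4. Swaps

**Theorem 3.5.** *Let $\gamma\ge2$. Suppose that one can decide in $O(n^\gamma)$ time whether a feasible route with at most two windows per customer has a feasible swap. Then 4-cliques can be detected in $O(N^{(3\gamma+1)/2})$ time, by a combinatorial reduction. Under Hypothesis 1, the problem has no combinatorial $O(n^{7/3-\varepsilon})$ algorithm for any $\varepsilon>0$.*

**Proof.** Split the vertices into $O(\sqrt N)$ groups of size at most $t=\lceil\sqrt N\rceil$. For each group $\Gamma$, build a swap instance with universe $\Gamma$ and $N_1=\dots=N_4=N$. Let $X^r_v$ be the set of neighbors of $v$ in $\Gamma$.

Place $t$ sources before each $F_{v_2}$ and $t$ targets after each $G_{v_3}$. For fixed $(v_2,v_3)$ there are $t^2\ge N$ source–target pairs, so we can assign a different pair to each $v_1\in[N]$. Mark this pair if $(v_1,v_2,v_3)$ is a triangle, and use (3) with $v_4=v_1$. Set $\aleph=P$.

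The route is feasible and has $n=O(N^{3/2})$ customers. By Lemma 3.2, a marked swap is feasible exactly when its triangle has a common neighbor in $\Gamma$.

It remains to exclude the other swaps. Call an arc *long* if its length is $2D$. Swapping the customers at positions $f<g$ creates the arcs $(f-1,g)$ and $(f,g+1)$, and neither joins consecutive nodes of the initial route. Among nonconsecutive nodes, the only pairs that are not long are $\{i^\pm,j\}$ and $\{i,j^\pm\}$ for marked $(i,j)$. All sources precede all targets. Hence one of the two arcs is long unless $(f,g)$ equals $(i,j)$ or $(i^+,j^-)$ for a marked pair.

In the second case the swap also joins $j^-$ to the successor of $i^+$. This arc is long, since neither end is the middle customer of a slot, and at least two customers separate the source from the target.

Every unmarked swap therefore creates a long arc. It replaces at most four arcs of length $D+H$ by equally many arcs of length at least $D$, one of which is long. The total travel time grows by at least $D-4H>0$ and exceeds $\aleph$.

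Solving all the instances takes $O(\sqrt N\cdot N^{3\gamma/2})$ time. □

### 3.5. Sequences of moves

During a local search the route keeps changing. Consider a data structure that stores a feasible route and supports two operations: test whether a given relocation is feasible, and perform a given feasible relocation.

**Theorem 3.6.** *Assume Hypothesis 2, and let $c,\varepsilon>0$ be constants. For routes with at most two windows per customer, no such data structure has preprocessing time $O(n^c)$ and amortized time $O(n^{1-\varepsilon})$ per operation.*

**Proof.** We may assume $c\ge2$ and $\varepsilon\le1$. Split the first set of vectors into $O(N^{1-1/c})$ groups of size at most $\lceil N^{1/c}\rceil$. Let $a_1,\dots,a_U$ be one group. Append to these vectors a coordinate $\Delta+1$ with value zero, and add the vector $a_0=(0,\dots,0,1)$.

Put $Q=U+1$, $H=2Q$ and $Z=[Q,Q+U]$. The route begins and ends with the filter $Z$. In between, it has one block for each coordinate $q\le\Delta+1$. The block consists of a source, the filter

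$$Z\cup\{p\in\{0,\dots,U\}:a_p[q]=0\},$$

and a target. All values $x$ and $y$ equal $Q$, and $\aleph=P$. Thus $n=O(U\Delta)$.

To *switch* a block means to relocate the middle customer of its source into its target. This preserves the total travel time, so a feasible schedule cannot wait. If such a schedule starts with delay $z\in Z$, it has delay $z-Q\in[0,U]$ at the filters of switched blocks and delay $z$ at the other filters. By Lemma 3.1, the route is feasible exactly when some $a_p$ vanishes on all switched coordinates.

For each vector $b$ of the second set, switch the blocks $q\le\Delta$ with $b[q]=1$. The vector $a_0$ keeps the route feasible throughout. Then test the switch of block $\Delta+1$. It is feasible exactly when one of $a_1,\dots,a_U$ is orthogonal to $b$. Finally, undo the switches by the reverse relocations.

Each $b$ uses $O(\Delta)$ operations. The total time is

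$$O\bigl(N^{1-1/c}(n^c+N\Delta\,n^{1-\varepsilon})\bigr)\le N^{2-\varepsilon/c}\Delta^{O(1)},$$

which contradicts Hypothesis 2. □

## 4. Swap feasibility check

When the whole swap neighborhood of one route is examined, linear time per move can be avoided.

**Theorem 4.1.** *For a route with at most two windows per customer and a duration limit $\aleph$, a deterministic combinatorial algorithm lists all feasible swaps in $\tilde O(n^{5/2})$ time.*

The list yields a feasible swap of least travel cost. Binary search on $\aleph$ yields a swap of least duration within the same bound. We describe the method here and prove the theorem in Appendix A.

**Definition 4.2** (*label*). A pair $(L,E)$ is a *label* of $[a,b]$ if, for every $u\le L$, some passage of $[a,b]$ lies within $[u,\max(u,E)]$. The label *covers* a passage if $u_a\le L$ and $E\le u_b$.

Here $L$ is a latest entry delay and $E$ an earliest exit delay, as in [14,16]. With single windows, one label covers all passages of a segment. With two windows, a linear number may be needed.

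We represent the labels of all segments together by *tracks*. A track is a pair of partial step functions $L(a)$ and $E(b)$. It supplies the label $(L(a),E(b))$ to every segment $[a,b]$ for which both values are defined. Its *size* is the total number of steps of the two functions. Lemma A.1 shows that tracks of total size $\tilde O(n)$ cover all passages of all segments. A track is *heavy* if its size exceeds $\sqrt n$, and *light* otherwise.

The duration limit closes the route into a cycle. Put $\sigma=\aleph-P$, and append a second copy of the delay sets:

$$W_{h+n+2}=W_h+\sigma\qquad(0\le h\le n+1).$$

The limit reads $u_{n+1}\le u_0+\sigma$. This is exactly the condition for a passage to continue from position $n+1$ to position $n+2$.

For $j\ge i+2$, the swap of $i$ and $j$ therefore corresponds to a cycle of four segments:

$$[j+1,\,i+n+1],\qquad[j,j],\qquad[i+1,\,j-1],\qquad[i,i].$$

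We call the first the *outer* segment and the third the *inner* segment. By (1), the links leaving these segments are

$$\lambda_1=\ell(i-1,j)-\sigma,\quad \lambda_2=\ell(j,i+1),\quad\lambda_3=\ell(j-1,i),\quad\lambda_4=\ell(i,j+1).$$

The swap is feasible exactly when the four segments have passages such that passage $r+1$ begins at least $\lambda_r$ after passage $r$ ends. Indices are taken modulo 4.

**Algorithm 1.** Listing the feasible swaps.

1. Check the swaps of adjacent customers from scratch.
2. Build the tracks for $W_0,\dots,W_{2n+3}$.
3. For each remaining swap, consider every label $(L,E)$ that a heavy track supplies to its inner or outer segment. Leave that segment at delay $E$ and go around the cycle as early as possible. Accept the swap if the delay on return is at most $L$.
4. For each ordered pair of light tracks, form the rectangles of positions $(i,j)$ on which the first supplies a constant inner label and the second a constant outer label.
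5. For each swap, use orthogonal range searching to test whether it lies in a rectangle whose labels fit its links. Accept it if so.

Step 3 is fast because there are few heavy tracks. Step 4 is fast because light tracks produce few rectangles.

## 5. Conclusion

Under the stated hypotheses, a second time window makes move evaluation polynomially more expensive, although it adds only logarithmic factors to the check of a single route. For changing routes, near-linear time per operation is optimal under Hypothesis 2. For complete neighborhoods, gaps remain. Under Hypothesis 1, the best exponent of a combinatorial algorithm lies in $[7/3,5/2]$ for feasible swaps and in $[5/2,3]$ for the durations of relocations.

These are worst-case results. The hard routes have many distinct window endpoints, so the bounds do not exclude faster methods when windows come from a short list of opening hours. Algorithm 1 has large logarithmic factors, and we have not implemented it.

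## Appendix A. Details on the swap feasibility check

### A.1. Construction of the tracks

**Lemma A.1.** *Given a sequence of $K$ delay sets, each a union of at most two closed intervals, one can construct in $\tilde O(K)$ time tracks of total size $O(K\log^2K)$ such that:*

*(a) every pair supplied to a segment is a label of that segment;*

*(b) every passage of every segment is covered by a supplied label;*

*(c) a track of size greater than two supplies only labels with $L\le E$.*

**Proof.** Let $I$ be an interval of positions with middle position $c$. We construct tracks for the segments $[a,b]\subseteq I$ that contain $c$, and then recurse on the two sides of $c$. For the tracks constructed here, $L(a)$ is defined only for $a\in I$ with $a\le c$, and $E(b)$ only for $b\in I$ with $b\ge c$. It suffices to achieve size $O(|I|\log(2|I|))$ and time $\tilde O(|I|)$.

Let $e_1<\dots<e_m$ be the endpoints of the delay sets in $I$, so $m\le4|I|$.

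*Tracks of the first kind.* For each $z<m$, set $L(a)=e_{z+1}$ if $[e_z,e_{z+1}]$ is contained in all of $W_a,\dots,W_c$. Set $E(b)=e_z$ if it is contained in all of $W_c,\dots,W_b$. Such a track has size at most two. It supplies labels, because for $u\le e_{z+1}$ the constant sequence $\max(u,e_z)$ is a passage. To find the domains, we scan outward from $c$ and delete the excluded values of $z$ from a search tree.

If the range $[u_a,u_b]$ of a passage contains no endpoint, it lies in some open interval $(e_z,e_{z+1})$. Each delay set of the segment then contains the closure of that interval. Hence a track of the first kind covers the passage.

*Forward and backward records.* Let $\varphi_b(z)$ be the least last value of a passage of $[c,b]$ that begins at or above $e_z$, or $\infty$ if there is none. Let $\beta_a(z)$ be the greatest first value of a passage of $[a,c]$ that ends at or below $e_z$, or $-\infty$ if there is none. Both functions are nondecreasing in $z$. Their level sets, which we call *classes*, are therefore intervals.

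Start with $\varphi_{c-1}(z)=e_z$. We obtain $\varphi_b$ from $\varphi_{b-1}$ by rounding every value up to $W_b$. For each of the at most three components of the complement of $W_b$, this merges the classes with values in that component or at its right end. All other classes keep their values. Thus only $O(|I|)$ classes are ever created, and a search tree maintains them in $\tilde O(|I|)$ total time.

For each class of finite value, store a *forward record*: its largest index $w$, its value, and the interval of positions $b$ during which it exists with that value. Symmetrically, for each finite-valued class of the functions $\beta_a$, store a *backward record*: its smallest index $v$, its value, and its interval of positions $a$.

*Tracks of the second kind.* There is one track for each $p\in[m]$. For $0\le k\le\log_2m$, attach each forward record to $p=2^k\lfloor w/2^k\rfloor$ and each backward record to $p=2^k\lceil v/2^k\rceil$, whenever these numbers lie in $[m]$.

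For track $p$, let $E(b)$ be the least value of an attached forward record that exists at $b$. Let $L(a)$ be the greatest value of an attached backward record that exists at $a$. There are $O(|I|\log(2|I|))$ attachments, and each causes $O(1)$ steps. A sweep computes the functions in $\tilde O(|I|)$ time.

Attached records satisfy $v\le p\le w$. By monotonicity,

$$L(a)\le\beta_a(p)\le e_p\le\varphi_b(p)\le E(b).$$

Join the passages that define $\beta_a(p)$ and $\varphi_b(p)$, keeping one of their two values at $c$. The result is a passage of $[a,b]$ within $[L(a),E(b)]$. This completes the proof of (a) and (c).

*Covering the remaining passages.* Take a passage whose range contains an endpoint $e$. Round its values below $e$ up to the nearest endpoint, and its values above $e$ down to the nearest endpoint. The result is a passage within $[u_a,u_b]$. Let $e_z$ be its value at $c$. Then $\beta_a(z)\ge u_a$ and $\varphi_b(z)\le u_b$.

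Let $v$ be the smallest index in the class of $z$ under $\beta_a$, and $w$ the largest index in its class under $\varphi_b$. Then $v\le z\le w$. Choose $p\in[v,w]$ divisible by the largest possible power $2^k$. It is the only multiple of $2^k$ in $[v,w]$, since one of two consecutive multiples would be divisible by $2^{k+1}$. Both records are therefore attached to $p$. Its track satisfies $L(a)\ge u_a$ and $E(b)\le u_b$, which proves (b). □

Applied to the segment $[0,n+1]$, the lemma gives $\delta=P+\min\max(0,E-L)$, where the minimum is over the supplied labels. This recovers the $\tilde O(n)$ check for a single route.

### A.2. Correctness and running time

**Lemma A.2.** *Let $(L_r,E_r)$, $r=1,\dots,4$, be labels of the four segments of a swap. Consider the conditions*

$$\sum_{r=1}^4\lambda_r\le0,\qquad E_r+\lambda_r+\dots+\lambda_{r+k-1}\le L_{r+k}\quad(1\le r,k\le4). \tag{4}$$

*If the labels cover the passages of a feasible schedule, then (4) holds. If (4) holds, then the swap is feasible.*

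**Proof.** For the first claim, add the link inequalities along the cycle, using that each passage is nondecreasing.

For the second, define

$$t_r=\max_{1\le k\le4}\bigl(E_{r-k}+\lambda_{r-k}+\dots+\lambda_{r-1}\bigr).$$

By (4), $t_r\le L_r$. Hence segment $r$ has a passage within $[t_r,\max(t_r,E_r)]$. It remains to show that $\max(t_r,E_r)+\lambda_r\le t_{r+1}$.

The quantity $E_r+\lambda_r$ is a term of $t_{r+1}$. Adding $\lambda_r$ to a term of $t_r$ with $k<4$ also gives a term of $t_{r+1}$. The term of $t_r$ with $k=4$ is at most $E_r$, since the links have a nonpositive sum. The four passages therefore satisfy all link inequalities. □

**Proof of Theorem 4.1.** Assume $n\ge4$ and discard empty tracks. Let $\Sigma=\tilde O(n)$ be the total size of the tracks, which also bounds their number. Steps 1 and 2 take $\tilde O(n^2)$ time.

*Heavy tracks.* By Lemma A.1(c), a label from a heavy track has $L\le E$, so its segment has a passage within $[L,E]$. Every swap accepted in Step 3 is therefore feasible. Conversely, suppose that the label covers a passage of a feasible schedule. Leaving at $E$ and proceeding as early as possible, we are never later than that schedule. We return by $L$, and the swap is accepted.

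To propagate a delay through a segment, store the map from entry delay to earliest exit delay at each node of a balanced tree over the positions. Between consecutive endpoints of its delay sets, each map is constant or the identity. The tree is built in $\tilde O(n)$ time, and one propagation takes $O(\log^2n)$ time. There are at most $\Sigma/\sqrt n$ heavy tracks, so Step 3 takes $\tilde O(n^{5/2})$ time.

*Light tracks.* Let $(L,E)$ and $(L',E')$ be light tracks of sizes $s$ and $s'$, used for the inner and outer segments respectively. The values $L(i+1)$ and $E'(i+n+1)$ depend only on $i$. The values $E(j-1)$ and $L'(j+1)$ depend only on $j$. The positions $(i,j)$ where all four are defined thus split into $O((s+s')^2)$ rectangles on which they are constant. Over all ordered pairs of light tracks,

$$\sum(s+s')^2\ \le\ 4\Sigma\sum_{\text{light}}s^2\ \le\ 4\Sigma^2\sqrt n\ =\ \tilde O(n^{5/2}).$$

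For a single customer, each delay window $[l,r]$ gives the label $(r,l)$, and these labels cover all its passages. For every swap with $\sum_r\lambda_r\le0$, make one query for each of the at most four choices of windows of $i$ and $j$.

A query asks for a rectangle that contains $(i,j)$ and whose labels satisfy the remaining 16 inequalities of (4). Containment is expressed by four more inequalities. After rearranging, each of these 20 inequalities compares a number determined by the query with a number determined by the rectangle and its labels. This is an orthogonal range emptiness query in fixed dimension. Range trees answer such queries in polylogarithmic time, after preprocessing that is near-linear in the number of points [5]. Steps 4 and 5 therefore take $\tilde O(n^{5/2})$ time. By Lemma A.2, they accept only feasible swaps.

Finally, take a feasible swap with $j\ge i+2$ and a feasible schedule for it. By Lemma A.1(b), supplied labels cover its inner and outer passages. If one of them comes from a heavy track, Step 3 accepts the swap. Otherwise Step 5 accepts it, by Lemma A.2. □

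**Remark A.3.** Theorem 3.3 does not extend to the mere feasibility of relocations under a fixed limit. Remove one customer and build the tracks for the remaining route. A reinsertion gives a cycle with one long segment, both ends of which depend on the same position. The rectangles above become $\tilde O(n)$ intervals, and Lemma A.2 holds for two segments with the same proof. All feasible relocations can thus be listed in $\tilde O(n^2)$ time.
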